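# A Short Proof of the Uniform Rate for Local Constant Kernel Estimators in a Besov Space, with the Exact Bandwidth Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee (2014) states that local constant estimators built from the kernels $M_k$ of Mynbaev and Martins-Filho converge at the rate $\varepsilon_n=h_n^r+(\log n/(nh_n))^{1/2}$, uniformly on compact sets where the design density is positive. The setting is IID sampling, Besov smoothness $r<2k$, a Lipschitz seed kernel satisfying a tail condition, and errors with a bounded conditional moment of order $p>2$. We show that the statement needs one more hypothesis: it holds for every such model if and only if $n^{1/p}/(nh_n)=O(\varepsilon_n)$. Under this condition we give a short, self-contained proof. One elementary inequality for $e^z$ replaces both the truncation of the errors and Bernstein's inequality. We also prove Lee's asymptotic normality theorem, which needs no extra condition, and a corrected form of Lee's bias bound.

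**Keywords and phrases.** local constant estimation, uniform convergence, Besov space, heavy tails

**JEL classifications.** C13; C14.

**AMS-MS classifications.** 62G08, 62G20.

## 1 Introduction

Suppose that we observe independent copies $(X_t,Y_t)$, $t=1,\dots,n$, of a pair $(X,Y)$, where $X$ has density $f$ and

$$Y=m(X)+u,\qquad E[u|X]=0. \tag{1}$$

Starting from a seed kernel $K$ and an integer $k\ge1$, Mynbaev and Martins-Filho (2010) construct

$$M_k(v)=-\frac1{c_{k,0}}\sum_{1\le|s|\le k}\frac{c_{k,s}}{|s|}K\Big(\frac vs\Big),\qquad c_{k,s}=(-1)^{s+k}\binom{2k}{s+k}. \tag{2}$$

Given a bandwidth $h=h_n$, put $w_t(x)=M_k((X_t-x)/h)$. Lee (2014) studies the estimator of Nadaraya (1964) and Watson (1964) with these weights,

$$\hat m_k(x)=\frac{\hat g_k(x)}{\hat f_k(x)},\qquad \hat g_k(x)=\frac1{nh}\sum_{t=1}^nY_tw_t(x),\qquad \hat f_k(x)=\frac1{nh}\sum_{t=1}^nw_t(x). \tag{3}$$

We set $\hat m_k(x)=0$ if $\hat f_k(x)=0$. The main result of that paper, its Theorem 9, concerns $f$ and $m$ with Besov smoothness $r$, errors with $p=2+\delta>2$ moments, and bandwidths with $h\to0$ and $nh\to\infty$. It asserts that for compact $\mathcal G$,

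$$\sup_{x\in\mathcal G}|\hat m_k(x)-m(x)|=O_p(\varepsilon_n),\qquad \varepsilon_n=h^r+\Big(\frac{\log n}{nh}\Big)^{1/2}. \tag{4}$$

As printed, this is false, even if $nh/\log n\to\infty$. A single error can have size close to $n^{1/p}$, and it enters (3) with a weight of order $1/(nh)$. The missing hypothesis is

$$\tau_n=O(\varepsilon_n),\qquad\text{where }\ \tau_n=\frac{n^{1/p}}{nh}. \tag{5}$$

Rates such as (4) have been obtained in several ways. Mack and Silverman (1982) use strong approximation. Einmahl and Mason (2005) use Talagrand's inequality and entropy bounds. Their result is almost sure and uniform in the bandwidth, and it requires $h\ge c(\log n/n)^{1-2/p}$. The maximal inequalities of Kuchibhotla and Patra (2022) and Basu and Kuchibhotla (2025) also apply, but carry an extra logarithmic factor in the heavy-tail term.

The most elementary route we know is that of Masry (1996) and Hansen (2008), used recently by Matsuoka and Torrent (2026). It truncates the responses, controls the discarded part and its mean, and applies a Bernstein-type inequality on a grid. Lee follows this route, running the grid and Bernstein argument three times and adding a Borel–Cantelli argument.

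Our first contribution is a shorter proof of (4), under (5) and the assumptions of Section 2.2. We keep the grid and replace the other steps by the observation that, for $\gamma>0$, $n\ge1$ and every real $z$,

$$e^z\,\mathbf 1\{z\le\gamma\log n\}\le 1+z+z^2+n^\gamma|z|^p. \tag{6}$$

Indeed, $e^z\le1+z+z^2$ for $z\le1$, while $e^z\le n^\gamma\le n^\gamma z^p$ for $1<z\le\gamma\log n$, and the right side is always positive. That side involves the original variable, and its linear term supplies the exact centering. So there is no truncated sum to recenter, no remainder sum to estimate, and no concentration inequality to quote. One lemma handles both the numerator and the denominator of (3).

Our second contribution is to show that (5) is necessary for (4) to hold throughout the model, when $\mathcal G$ has nonempty interior. Thus the short proof covers every bandwidth sequence for which Lee's theorem is true. We have not seen this exact condition elsewhere. Third, we give brief proofs of the companion results on normality and bias (Lee's Theorems 10 and 8). The latter also needs a correction.

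The idea behind (6) is not ours. Bounding an exponential moment when no summand is large, with small and moderate values treated separately, is the method of Fuk and Nagaev (1971). Our Lemma 3 could also be derived from their inequalities. Products of polynomials standing in for exponentials appear in Catoni (2012). We only observe that at the scale $\log n$ needed here, the method reduces to (6).

Section 2 treats kernel averages and Section 3 the regression estimator. Section 4 gives two counterexamples, and Section 5 is a summary. The proofs are in the appendix.

## 2 Kernel averages

### 2.1 Finite differences and Besov spaces

For a bounded continuous function $\phi$ on $\mathbb R$, let $\Delta_y\phi(x)=\phi(x+y)-\phi(x)$ and $\omega_l(\phi,y)=\sup_x|\Delta_y^l\phi(x)|$. Fix $r>0$ and $1\le q\le\infty$, and define

$$[\phi]_l=\big\|\,|y|^{-r}\omega_l(\phi,y)\big\|_{L^q(\mathbb R,\,dy/|y|)}.$$

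The Besov space $\mathcal B^r_{\infty,q}$ consists of those $\phi$ with $[\phi]_l<\infty$ for some integer $l>r$. In particular, $m\in\mathcal B^\rho_{\infty,\infty}$ means that $m$ is bounded and continuous and that $\omega_l(m,y)\le C|y|^\rho$ for some $l>\rho$.

The next lemma is classical. Part (a) goes back to Marchaud (1927), and Lee quotes part (b) from Triebel (1983). We prove it only to keep the paper self-contained.

**Lemma 1** *(a) If $\phi\in\mathcal B^r_{\infty,q}$, then $[\phi]_l<\infty$ for every integer $l>r$. (b) If $f\in\mathcal B^r_{\infty,q}$ and $m\in\mathcal B^\rho_{\infty,\infty}$ with $\rho>r$, then $mf\in\mathcal B^r_{\infty,q}$.*

### 2.2 Bias and uniform deviations

Fix a compact set $\mathcal G\subset\mathbb R$. The assumptions are Lee's, with the same numbering.

**Assumption 1:** The pairs $(X_t,Y_t)$ are IID and satisfy (1).

**Assumption 2:** $f\in\mathcal B^r_{\infty,q}$ with $0<r<2k$, and $\inf_{\mathcal G}f>0$.

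**Assumption 3:** $h>0$, $h\to0$ and $nh\to\infty$.

**Assumption 4:** $K$ is bounded, Lipschitz and integrable, with $\int K=1$. Moreover, $\kappa=\big\||v|^{r+1/q}K(v)\big\|_{L^{q'}(\mathbb R)}<\infty$, where $1/q+1/q'=1$.

**Assumption 5:** $m\in\mathcal B^\rho_{\infty,\infty}$ for some $\rho>r$.

**Assumption 6:** $Var(u|X)=\sigma^2$, and $E[|u|^p|X]$ is bounded, where $p=2+\delta$ and $\delta>0$.

Three points are made explicit here. No density on $\mathbb R$ is bounded away from zero, so we read that requirement on $\mathcal G$. The restriction $r<2k$ is in Lee's definition of the Besov norm and in Lee's Theorem 1. The conditional moment is taken to be bounded, as it is in the proof of Lee's Theorem 7. The condition $\kappa<\infty$ is the additional hypothesis of Lee's Theorem 9.

Write $M=M_k$ and $g=mf$. We take $n$ large enough that $h\le1\le nh$ and $\log n\ge1$. Constants $C$ do not depend on $n$ or $x$. The kernel $M$ is bounded, Lipschitz and integrable, and $f$ is bounded. Hence, if $(X_t,V_t)$ are IID copies of $(X,V)$ and $E[|V|^p|X]$ is bounded, then

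$$E|V_1w_1(x)|^j\le Ch\int|M(v)|^jf(x+hv)\,dv\le Ch,\qquad 1\le j\le p. \tag{7}$$

This applies to $V=1$ and, since $m$ is bounded, to $V=Y$.

The bias calculation is that of Mynbaev and Martins-Filho (2010) and Lee (2014).

**Lemma 2** *Under Assumptions 1–6, $E\hat f_k(x)-f(x)$ and $E\hat g_k(x)-g(x)$ are $O(h^r)$, uniformly in $x\in\mathbb R$.*

The next lemma is the whole probabilistic content of (4).

**Lemma 3** *Suppose Assumptions 2–4 hold, $(X_t,V_t)$ are IID copies of $(X,V)$, and $E[|V|^p|X]$ is bounded. Let $S(x)=\sum_{t=1}^nV_tw_t(x)$. Then*

$$\sup_{x\in\mathcal G}|S(x)-ES(x)|=O_p\big((nh\log n)^{1/2}+n^{1/p}\big).$$

## 3 Local constant estimator

All three theorems come from the identity

$$\hat m_k(x)-m(x)=\frac{N(x)}{\hat f_k(x)},\qquad N=\hat g_k-m\hat f_k=(\hat g_k-g)-m(\hat f_k-f), \tag{8}$$

which holds wherever $\hat f_k(x)\ne0$.

Lee's Theorem 8 states that $E\hat m_k(x)-m(x)=O(h^r)$. This expectation need not exist (Theorem 5 below), so we prove two substitutes.

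**Theorem 1** *Under Assumptions 1–6, for $x\in\mathcal G$,*

$$\frac{E\hat g_k(x)}{E\hat f_k(x)}-m(x)=O(h^r),\qquad E\Big[\big(\hat m_k(x)-m(x)\big)\mathbf 1\{\hat f_k(x)\ge f(x)/2\}\Big]=O\Big(h^r+\frac1{nh}\Big).$$

*The event in the second formula has probability tending to one.*

We now state the main theorem.

**Theorem 2** *Suppose Assumptions 1–6 hold.*

*(a) If $\tau_n\to0$, then $\sup_{x\in\mathcal G}|\hat m_k(x)-m(x)|=O_p(\varepsilon_n+\tau_n)$.*

*(b) If (5) holds, then*

$$\sup_{x\in\mathcal G}|\hat m_k(x)-m(x)|=O_p\bigg(h^r+\Big(\frac{\log n}{nh}\Big)^{1/2}\bigg).$$

Condition (5) holds whenever $h\ge cn^{-1+2/p}/\log n$. For the bandwidth $h\asymp(\log n/n)^{1/(2r+1)}$, which balances the two terms of $\varepsilon_n$, it holds exactly when $p\ge2+1/r$.

Asymptotic normality needs no bandwidth condition beyond Assumption 3.

**Theorem 3** *Under Assumptions 1–6, for $x\in\mathcal G$ there are random variables $B_n=O_p(h^r)$ such that*

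$$\sqrt{nh}\,\big(\hat m_k(x)-m(x)-B_n\big)\xrightarrow{d}\mathcal N\Big(0,\ \frac{\sigma^2}{f(x)}\int M_k^2(v)\,dv\Big).$$

*If also $nh^{1+2r}\to0$, then $B_n$ may be omitted.*

## 4 Two counterexamples

The first example shows that the term $\tau_n$ cannot be reduced.

**Theorem 4** *Fix $k$, $0<r<2k$, $q$ and $p>2$, and let $h$ and $K$ satisfy Assumptions 3 and 4. Let $\mathcal G$ have nonempty interior, and let $a_n>0$ be such that $\tau_n/a_n$ is unbounded. Then there is a distribution of $(X,Y)$, with a joint density and satisfying Assumptions 1, 2, 5 and 6, for which $\sup_{\mathcal G}|\hat m_k-m|$ is not $O_p(a_n)$.*

Taking $a_n=\varepsilon_n$ and using Theorem 2, we see that (4) holds for all distributions in the model if and only if (5) holds. For a concrete failure, let $p=3$ and $h=n^{-3/4}$. Then $nh/\log n\to\infty$ and $\varepsilon_n\to0$, but $\tau_n=n^{1/12}$. So the uniform error need not even be bounded in probability.

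The second example explains the form of Theorem 1.

**Theorem 5** *Let $K$ be the Gaussian kernel, $k\ge2$ and $m=0$, and let $X$ and $u$ be independent standard normal variables. Then $E|\hat m_k(x)|=\infty$ for all $x$, all $h>0$ and all $n\ge2$.*

## 5 Summary

Under Assumptions 1–6 and condition (5), the uniform rate (4) follows from the classical bias bound, inequality (6), Markov's inequality and a union bound. Condition (5) is absent from the original statement. It cannot be weakened if the rate is to hold throughout the model on a set with nonempty interior. The normality theorem holds without it. The bias bound holds for the ratio of expectations and, up to $O(1/(nh))$, for the trimmed expectation.

## Appendix - Proofs

### Lemma 1

*Proof.* (a) Let $l>r$. Clearly $[\phi]_{l+1}\le2[\phi]_l$. For the converse, let $T$ denote translation by $y$. Since $(T+1)^l-2^l$ is divisible by $T-1$, there is a polynomial $Q$ with

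$$\Delta_{2y}^l-2^l\Delta_y^l=(T-1)^l\big((T+1)^l-2^l\big)=Q(T)\Delta_y^{l+1}.$$

Thus $\omega_l(\phi,y)\le2^{-l}\omega_l(\phi,2y)+C\omega_{l+1}(\phi,y)$. As $\omega_l(\phi,\cdot)$ is bounded, iteration gives $\omega_l(\phi,y)\le C\sum_{j\ge0}2^{-jl}\omega_{l+1}(\phi,2^jy)$. Taking norms, $[\phi]_l\le C\sum_{j\ge0}2^{j(r-l)}[\phi]_{l+1}$, and the series converges.

(b) Choose $l>\rho$ with $\omega_l(m,y)\le C\min(1,|y|^\rho)$. Then $[m]_l<\infty$, because $0<r<\rho$. In the Leibniz formula

$$\Delta_y^{2l}(mf)(x)=\sum_{j=0}^{2l}\binom{2l}j\Delta_y^jm(x)\,\Delta_y^{2l-j}f(x+jy),$$

each term contains a difference of order at least $l$. Hence $[mf]_{2l}\le C(\|f\|_\infty[m]_l+\|m\|_\infty[f]_l)$, which is finite by (a). □

### Lemma 2

*Proof.* Let $\phi$ be $f$ or $g$, so that $[\phi]_{2k}<\infty$ by Lemma 1. The expectation of the corresponding estimator is $\int M(v)\phi(x+hv)\,dv$. By (2), a change of variable in each term, and $\int K=1$,

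$$\int M(v)\phi(x+hv)\,dv-\phi(x)=-\frac1{c_{k,0}}\int K(v)\sum_{|s|\le k}c_{k,s}\phi(x+shv)\,dv.$$

The inner sum is $\Delta_{hv}^{2k}\phi(x-khv)$. By Hölder's inequality and the scale invariance of $dv/|v|$, the last integral is bounded in absolute value by

$$h^r\int|v|^{r+1/q}|K(v)|\cdot\frac{\omega_{2k}(\phi,hv)}{|hv|^r|v|^{1/q}}\,dv\le h^r\kappa\,[\phi]_{2k}.\qquad\square$$

### Lemma 3

*Proof.* Let $b=(nh\log n)^{1/2}+n^{1/p}$, $\gamma=\delta/(2p)$ and $\bar S=S-ES$. Fix $A\ge1$; the constants below do not depend on it. Put

$$\lambda=\frac{\gamma\log n}{Ab},\qquad\Omega=\Big\{\|M\|_\infty\max_{t\le n}|V_t|\le Ab\Big\}.$$

Since $b^p\ge n$, Markov's inequality gives $P(\Omega^c)\le CA^{-p}$. The two terms of $b$ give, respectively,

$$nh\lambda^2\le\log n,\qquad n^\gamma\lambda^\delta\le n^{-\gamma}(\log n)^\delta\le C.$$

Fix $x$ and a sign, and let $z_t=\pm\lambda V_tw_t(x)$. By (7),

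$$nE\big[z_1^2+n^\gamma|z_1|^p\big]\le Cnh\lambda^2(1+n^\gamma\lambda^\delta)\le C_0\log n.$$

On $\Omega$, every $z_t$ is at most $\gamma\log n$. Multiplying (6) over $t$, and using independence and $1+a\le e^a$, we obtain

$$E\big[\mathbf 1_\Omega\,e^{z_1+\dots+z_n}\big]\le\Big(1+Ez_1+E\big[z_1^2+n^\gamma|z_1|^p\big]\Big)^n\le n^{C_0}e^{nEz_1}.$$

That is, $E[\mathbf 1_\Omega e^{\pm\lambda\bar S(x)}]\le n^{C_0}$. By Markov's inequality,

$$P\Big(\Omega\cap\big\{|\bar S(x)|>(C_0+3)Ab/\gamma\big\}\Big)\le2n^{-3}. \tag{9}$$

Choose $O(n^2)$ points such that each point of $\mathcal G$ is within $n^{-2}$ of one of them. On $\Omega$, the function $\bar S$ has Lipschitz constant at most $C(n/h)(Ab+E|V|)\le CAbn^2$. Summing (9) over the chosen points therefore gives

$$P\Big(\sup_{\mathcal G}|\bar S|>CAb\Big)\le CA^{-p}+C/n.$$

Since $A$ is arbitrary, the lemma follows. □

### Theorem 1

*Proof.* We suppress $x$. By Lemma 2, $EN=O(h^r)$, and the first formula follows because its left side is $EN/E\hat f_k$. By Lemma 2 and (7),

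$$EN^2+E(\hat f_k-f)^2=O\big(h^{2r}+(nh)^{-1}\big). \tag{10}$$

In particular, $\hat f_k\to f$ in probability. Let $W=1/\hat f_k$ if $\hat f_k\ge f/2$, and $W=0$ otherwise. In both cases $|W-1/f|\le2|\hat f_k-f|/f^2$. By (8), the second expectation is

$$E[NW]=EN/f+E[N(W-1/f)].$$

Now apply the Cauchy–Schwarz inequality and (10). □

### Theorem 2

*Proof.* (a) Lemma 2 and Lemma 3, with $V=1$ and $V=Y$, give

$$\sup_{\mathcal G}|\hat f_k-f|+\sup_{\mathcal G}|\hat g_k-g|=O_p(\varepsilon_n+\tau_n).$$

Since $\tau_n\to0$, also $\varepsilon_n\to0$. Hence $\inf_{\mathcal G}\hat f_k\ge\frac12\inf_{\mathcal G}f>0$ with probability tending to one. As $m$ is bounded, (8) gives the claim.

(b) Since $h\le1\le nh$, we have $\varepsilon_n\le2(\log n)^{1/2}$. So (5) implies $nh\ge cn^{1/p}(\log n)^{-1/2}$ for some $c>0$. Therefore $\varepsilon_n\to0$, hence $\tau_n\to0$, and (a) applies. □

### Theorem 3

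*Proof.* Write $N(x)=(nh)^{-1}\sum_t\xi_t$ with $\xi_t=(Y_t-m(x))w_t(x)$. By (7), $E\xi_1=O(h)$. So, by dominated convergence,

$$\frac{Var(\xi_1)}h=\int M^2(v)\big[\sigma^2+(m(x+hv)-m(x))^2\big]f(x+hv)\,dv+O(h)\longrightarrow\sigma^2f(x)\int M^2.$$

Again by (7), $(nh)^{-p/2}\,nE|\xi_1-E\xi_1|^p=O((nh)^{-\delta/2})\to0$. Liapounov's theorem (or Chebyshev's inequality, if $\sigma=0$) gives

$$\sqrt{nh}\,\big(N(x)-EN(x)\big)\xrightarrow{d}\mathcal N\Big(0,\ \sigma^2f(x)\int M^2\Big).$$

Put $B_n=EN(x)/\hat f_k(x)$, or $B_n=0$ if $\hat f_k(x)=0$. By Lemma 2 and (10), $B_n=O_p(h^r)$ and $\hat f_k(x)\to f(x)$ in probability. The result follows from (8) and Slutsky's lemma. If $nh^{1+2r}\to0$, then $\sqrt{nh}\,B_n=o_p(1)$. □

### Theorem 4

*Proof.* Choose $n_1<n_2<\cdots$ with $n_j\ge2^j$ and $\tau_{n_j}\ge j2^ja_{n_j}$, and put $d_j=2^{-j}n_j^{1/p}$. Let $R$ have the law that puts mass $1/n_j$ at $d_j$ for each $j$, and the remaining mass at $0$. Then $ER^p=\sum_j2^{-jp}<\infty$.

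Take $m=0$, $X$ standard normal and $u=\eta(R+U)$. Here $\eta$ is a fair random sign, $U$ is uniform on $(0,1)$, and $X,\eta,R,U$ are independent. All the required assumptions hold.

Fix $v$ with $M(v)\ne0$, and a closed interval $I$ of positive length in the interior of $\mathcal G$. Let $n=n_j$, let $J$ be the index of the largest $|u_t|$, and put $x^*=X_J-hv$. Then $w_J(x^*)=M(v)$, and for large $j$ we have $x^*\in\mathcal G$ whenever $X_J\in I$. The magnitudes $|u_t|$, and hence $J$, are independent of the regressors and of the signs.

We have $P(|u_J|\ge d_j)\ge1-(1-1/n)^n>1/2$. Given the regressors, the magnitudes and all the other signs, at least one of the two values of $\eta_J$ makes $|\sum_tu_tw_t(x^*)|\ge|M(v)u_J|$. So, with probability at least $P(X\in I)/4$,

$$X_J\in I\qquad\text{and}\qquad|\hat g_k(x^*)|\ge\frac{|M(v)|\,d_j}{nh}\ge j\,|M(v)|\,a_n.$$

Given $J$ and $X_J$, the other regressors are IID standard normal. By Lemma 2 and (7), $\hat f_k(x^*)$ then has conditional mean $f(x^*)+o(1)$ and conditional variance $O(1/(nh))$, uniformly in $X_J$. Since $0<\inf_{\mathcal G}f\le\sup f<1/2$, it follows that $P\big(X_J\in I,\ \hat f_k(x^*)\notin(0,1)\big)\to0$. Therefore

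$$\liminf_{j\to\infty}P\Big(\sup_{\mathcal G}|\hat m_k-m|\ge j\,|M(v)|\,a_{n_j}\Big)\ge P(X\in I)/4>0.\qquad\square$$

### Theorem 5

*Proof.* For $k\ge2$ we have $\sum_sc_{k,s}s^2=0$, so $\int v^2M(v)\,dv=0$. Thus $M$ takes both signs. It is also real analytic and tends to zero at infinity. Hence, with positive probability, $D=\sum_{t\ge2}w_t(x)$ lies in the interval $(0,-\min M)$.

For such $D$, the function $y\mapsto M((y-x)/h)+D$ has an isolated zero $y_0$. Near $y_0$ it is $O(|y-y_0|)$, while $|M((y-x)/h)|\ge D/2$. Integrating over $X_1$ gives

$$E\big[\,|w_1(x)|/|w_1(x)+D|\ \big|\ X_2,\dots,X_n\big]=\infty.$$

Given all the regressors, $\hat m_k(x)$ is centered normal with standard deviation at least $|w_1(x)|/|w_1(x)+D|$. Hence $E|\hat m_k(x)|=\infty$. □

## References

Basu, S. and Kuchibhotla, A. K. (2025). Maximal inequalities for independent random vectors. arXiv:2504.17885.

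Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 48(4):1148–1185.

Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Annals of Statistics*, 33(3):1380–1403.

Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory of Probability and Its Applications*, 16(4):643–660.

Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, 24(3):726–748.

Kuchibhotla, A. K. and Patra, R. K. (2022). On least squares estimation under heteroscedastic and heavy-tailed errors. *Annals of Statistics*, 50(1):277–302.

Lee, N. K. (2014). A class of local constant kernel estimators for a regression in a Besov space. Working Paper 14-11, Department of Economics, University of Colorado Boulder.

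Mack, Y. P. and Silverman, B. W. (1982). Weak and strong uniform consistency of kernel regression estimates. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 61(3):405–415.

Marchaud, A. (1927). Sur les dérivées et sur les différences des fonctions de variables réelles. *Journal de Mathématiques Pures et Appliquées*, 6:337–425.

Masry, E. (1996). Multivariate local polynomial regression for time series: uniform strong consistency and rates. *Journal of Time Series Analysis*, 17(6):571–599.

Matsuoka, D. H. and Torrent, H. S. (2026). Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681.

Mynbaev, K. and Martins-Filho, C. (2010). Bias reduction in kernel density estimation via Lipschitz condition. *Journal of Nonparametric Statistics*, 22(2):219–235.

Nadaraya, E. A. (1964). On estimating regression. *Theory of Probability and Its Applications*, 9(1):141–142.

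Triebel, H. (1983). *Theory of Function Spaces*. Birkhäuser.

Watson, G. S. (1964). Smooth regression analysis. *Sankhyā, Series A*, 26(4):359–372.
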